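# Making Fewer Mistakes than Winnow: Two Sampling Algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** On-line learning, mistake bounds, disjunctions, linearly-separable functions, importance sampling, channel capacity

**Abstract.** We improve the mistake bounds of both algorithms of Littlestone (1988). A well-tuned WINNOW1 learns a disjunction of $k$ out of $n$ attributes with $ek\ln(n/k)$ mistakes. For every $j\le k$ we lower the coefficient $ek$ by at least $0.85j$, using time $n^{j^2/(k+j)+O(1)}$. Thus polynomial time suffices for $(ek-c\sqrt k)\ln(n/k)$ mistakes, for any constant $c$ and all large $k\le\sqrt n$. At $j=k$ we essentially match the halving algorithm in the square root of its running time. For the linearly-separable classes learned by WINNOW2, we determine the optimal mistake bound up to a constant factor. When attributes are plentiful we determine it up to a factor $1+o(1)$ and attain it in polynomial time.

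## 1. Introduction

An on-line learner sees Boolean instances one at a time and must guess each label before it is revealed. Littlestone (1988) gave two such learners whose mistakes grow slowly with the number $n$ of attributes. His Theorem 7 bounds the mistakes of WINNOW1 on a disjunction of $k$ attributes. The tuning of Auer and Warmuth (1998) gives $ek\ln(n/k)$ for $k\le n/e$, the best published worst-case bound we know for a polynomial-time learner. The halving algorithm makes at most $\log_2\binom nk$ mistakes, but it examines all $\binom nk$ disjunctions.

Our main result is an algorithm that moves from the first bound toward the second at low cost. It takes a weighted vote among all sets of $j$ attributes. Counting this vote directly takes time $n^j$, so in polynomial time one would save only $O(\ln n)$ mistakes. We show that the learner can choose its predictions so that the vote stays easy to sample. The exponent then drops from $j$ to $j^2/(k+j)$, and the saving in polynomial time grows to any constant multiple of $\sqrt k\ln(n/k)$.

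Our second result concerns Littlestone's Theorem 9. For targets with total weight $K$ and separation $\delta$, that theorem gives $O(K\delta^{-2}\ln(en/K))$ mistakes. The cutting-plane learners of Maass and Turán (1994) give $O(n\ln(nK/\delta))$. We obtain $O(\ln\binom{n+m}{n})$, where $m\le 8K/\delta^2$ is the reciprocal of a channel capacity. This beats both earlier bounds by a factor as large as $\Theta(\ln n)$. We also prove matching lower bounds. They show that no algorithm could obtain our bound for disjunctions from the weight and separation of the target alone.

The gains have limits. In polynomial time the saving for disjunctions is of lower order as $k$ grows. Both algorithms are slower than WINNOW, and both use random bits to estimate sums. The mistake bounds, however, hold against an adversary who knows those bits. They are worst-case bounds, unlike the expected bounds of Auer and Warmuth for learners that hide their coin flips.

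Several ingredients are borrowed. Helmbold, Panizza, and Warmuth (2002) relate WINNOW to Bayesian updates. Choosing moves so that a conditional expectation never rises goes back to Erdős and Selfridge (1973). Chawla, Li, and Scott (2004) use Markov chains to estimate WINNOW's sums over large attribute sets. Our second algorithm combines weighted majority (Littlestone & Warmuth, 1994), entropy projection (Kivinen & Warmuth, 1999), and Dirichlet mixtures (Krichevsky & Trofimov, 1981). Random matrices give related lower bounds in Klein and Young (1999).

Others have studied neighbouring questions. Sabato et al. (2015) extend the WINNOW2 analysis to hinge loss, with lower bounds tight up to logarithmic factors. Mendelson and Schechtman (2004) estimate shattering dimensions of norm balls. Grønlund, Larsen, and Mathiasen (2019) save a similar logarithm by sparsifying a boosted classifier after training. A recent preprint (arXiv:2612.37288) interpolates between gradient and cutting-plane rates in convex optimization.

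## 2. The setting

In each trial the learner receives $x\in\{0,1\}^n$, predicts 0 or 1, and is shown the value of a fixed target function at $x$. For a class $F$, let $opt(F)$ be the least worst-case number of mistakes of a deterministic learner.

**Definition 1** Let $X\subseteq\{0,1\}^n$, $K\ge1$ and $0<\delta\le1$. The class $F_K(X,\delta)$ contains each $f:X\to\{0,1\}$ that has weights $\mu_i\ge0$ with $\sum_i\mu_i\le K$ and
$$\mu\cdot x\ge1\ \text{ if } f(x)=1,\qquad \mu\cdot x\le1-\delta\ \text{ if } f(x)=0 .$$
We write $opt(n,K,\delta)$ for the maximum of $opt(F_K(X,\delta))$ over $X$. Our algorithms need not know $X$.

Our algorithms change state only after a mistake. Each prediction compares two numbers, determined by the current instance and the past mistakes, which we estimate by sampling. An estimate requested after $t$ mistakes is allowed failure probability $\beta2^{-(n+2)(t+1)}$, and all estimates read the same random string. At most $2^{(n+1)(t+1)}$ such requests can arise in correct runs, so with probability at least $1-\beta$ none of them fails. The string then defines a deterministic learner that obeys our bound for every target and every sequence. Running times are per trial and omit a factor polynomial in $\ln(1/\beta)$.

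## 3. The capacity of a trial

Let $\phi(s)=s\ln s+(1-s)\ln(1-s)$. The binary relative entropy is
$$d(s\|t)=\phi(s)-\phi(t)-(s-t)\phi'(t)=\int_t^s\frac{s-v}{v(1-v)}\,dv. \tag{1}$$

**Definition 2** For $0\le b<a\le1$, the *capacity* $C=C(a,b)$ is the maximum over $z\in[0,1]$ of
$$J(z)=z\phi(a)+(1-z)\phi(b)-\phi(za+(1-z)b).$$
We write $q$ for the maximizer and put $\theta=qa+(1-q)b$.

The next two lemmas collect elementary facts. Part (ii) of the first is due to Majani and Rumsey (1991).

**Lemma 1** *Let $g=a-b$.*

*(i) $C=d(a\|\theta)=d(b\|\theta)=\min_{b\le s\le a}\max\{d(a\|s),d(b\|s)\}$.*

*(ii) $1/e\le q\le1-1/e$.*

*(iii) $g^2/(8a(1-b))\le C\le g^2/(a(1-b))$.*

*(iv) If $B\ge1$ and $Ba<1$, then $BC\le C(Ba,Bb)\le BC/(1-Ba)$.*

PROOF: We have $0=J'(q)=d(a\|\theta)-d(b\|\theta)$, and $J(q)$ is an average of these two divergences. Moving $s$ away from $\theta$ increases one of them. This proves (i).

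The equation $J'(q)=0$ also reads
$$\phi'(\theta)=\int_0^1\phi'(b+tg)\,dt,\qquad \phi'(s)=\ln\frac s{1-s}. \tag{2}$$
The function $v\mapsto\ln(b+ge^v)$ is convex, so $\int_0^1\ln(b+tg)\,dt\ge\ln(b+g/e)$. Also $\int_0^1\ln(1-b-tg)\,dt\le\ln(1-b-g/2)$. Hence $\phi'(\theta)\ge\phi'(b+g/e)$ and $q\ge1/e$. The symmetry $s\mapsto1-s$ completes (ii).

On $[b,a]$ we have $v(1-v)\le a(1-b)$, and one of $a,b$ is at least $g/2$ from $\theta$. So (1) gives the lower bound in (iii). The inequality $d(s\|t)\le(s-t)^2/(t(1-t))$ gives
$$C=\sqrt{d(a\|\theta)\,d(b\|\theta)}\le \frac{q(1-q)g^2}{\theta(1-\theta)}.$$
The upper bound follows from $\theta\ge qa$ and $1-\theta\ge(1-q)(1-b)$.

Finally, $d(Bs\|Bt)=B\int_t^s\frac{s-v}{v(1-Bv)}dv$, and $(1-Ba)(1-v)\le1-Bv\le1-v$ for $0\le v\le a$. With (i) this gives (iv). ■

**Lemma 2** *If $b=0$, then $q\le1/2$ and*
$$C=-\ln(1-qa)=\ln\bigl(1+a(1-a)^{(1-a)/a}\bigr)\ \ge\ \frac a{e-(e-1)a/2}.$$

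PROOF: The equalities follow from $C=d(0\|\theta)$ and $\phi'(\theta)=\phi(a)/a$. For $0\le z<v\le1/2$,
$$\phi'(v-z)+\phi'(v+z)=\ln\frac{v^2-z^2}{(1-v)^2-z^2}\le2\phi'(v).$$
Applying this in (2) with $v=a/2$ gives $\theta\le a/2$.

Expanding in a power series,
$$C\ge J(1/e)=\frac ae\Bigl(1+\sum_{r\ge1}c_ra^r\Bigr),\qquad c_r=\frac{1-e^{-r}}{r(r+1)}.$$
Since $r(r+1)/2\le3^{r-1}$ and $c_1<1/3$, we have $c_r\ge c_1^r$. Thus $C\ge a/(e(1-c_1a))$, as claimed. ■

## 4. The algorithm for disjunctions

The target is now a monotone disjunction of exactly $k$ attributes. Fix $1\le j\le k$ and put $a=j/k$ and $\varepsilon=j/(k+j)$. Let $C$ and $q$ belong to the pair $(a,0)$. Define $s$ and $M$ by
$$(1-qs)^j=(1-qa)^{1-\varepsilon},\qquad M=\frac1C\ln\frac{(j+2)\,n^j}{k(k-1)\cdots(k-j+1)}. \tag{3}$$

**Algorithm 1 (sampled vote)**

Each attribute $i$ has a weight $w_i$, and each set $U$ of $j$ attributes has a weight $W_U$. All weights start at 1. An attribute is *on* if $x_i=1$, and a set is on if one of its members is. After a mistake the weights are multiplied by the factors in Table 1. The set weights are not stored, since any one of them can be recomputed from the list of mistakes.

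*Table 1.* Factors applied after a mistake.

| correct label | state | factor for $W_U$ | factor for $w_i$ |
|---|---|---|---|
| 1 | on | $1/q$ | $1/q$ |
| 1 | off | $(1-a)/(1-qa)$ | $(1-s)/(1-qs)$ |
| 0 | on | $0$ | $0$ |
| 0 | off | $1/(1-qa)$ | $1/(1-qs)$ |

Put
$$\bar W=\frac{j!}{n^j}\sum_UW_U,\qquad \bar w=\frac1n\sum_iw_i,\qquad \Psi=\bar W+j\bar w .$$
Given an instance, let $\Psi_y$ be the value $\Psi$ would have after an update with label $y$. The algorithm estimates $\Psi_0$ and $\Psi_1$ to within $1/(2M+2)$ and predicts the label with the larger estimate.

**Theorem 1** *On any $k$-literal monotone disjunction, Algorithm 1 makes at most*
$$M\le\Bigl(ek-\frac{e-1}2\,j\Bigr)\Bigl(\ln\frac nk+\frac jk+\frac{\ln(j+2)}j\Bigr)$$
*mistakes. It can be run in time $(n^j/j!)^{j/(k+j)}\,n^{O(1)}$.*

For example, fix $c\ge1$ and take $j=\lceil(2c+3)\sqrt k\,\rceil$. For all sufficiently large $k\le\sqrt n$, the bound is at most
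$$(ek-c\sqrt k)\ln(n/k),$$
and the time is $n^{O(c^2)}$. Taking $j=\gamma k$ lowers the leading constant from $e$ to below $e-0.85\gamma$, in time $n^{\gamma^2k+O(1)}$.

At $j=k$ we have $C=\ln2$. For $k\le\sqrt n$ the algorithm then makes at most $\log_2\binom nk+\log_2(k+2)+2$ mistakes, in time $\binom nk^{1/2}n^{O(1)}$. By the lower bound $k\lfloor\log_2(n/k)\rfloor$ of Littlestone's Theorem 8, this number is optimal up to a factor $1+o(1)$.

The proof uses three lemmas. The first two bound the mistakes. The third explains the attribute weights, whose only purpose is to provide a distribution from which to sample.

**Lemma 3** *Up to and including mistake number $\lfloor M\rfloor+1$, we have $\Psi\le j+2$.*

PROOF: For each weight, $q$ times its factor for label 1 plus $1-q$ times its factor for label 0 equals 1. Hence $q\Psi_1+(1-q)\Psi_0=\Psi$, and $\min\{\Psi_0,\Psi_1\}\le\Psi$. On a mistake, the correct label has the smaller estimate. So $\Psi$ rises by at most $1/(M+1)$. Initially $\Psi\le j+1$. ■

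**Lemma 4** *After $t$ mistakes, $\sum_UW_U\ge\binom kje^{tC}$.*

PROOF: Consider the average of $\ln W_U$ over the $j$-subsets of the target. When the label is 0 they are all off, and the average rises by $-\ln(1-qa)=C$. When the label is 1, some target attribute is on, and it lies in a fraction $a$ of these subsets. The factor for on exceeds the factor for off, so the average rises by at least
$$a\ln\frac1q+(1-a)\ln\frac{1-a}{1-qa}=d(a\|\theta)=C.$$
The inequality of arithmetic and geometric means finishes the proof. ■

**Lemma 5** *At all times, $W_U^{1-\varepsilon}\le\prod_{i\in U}w_i$ for every $U$.*

PROOF: It suffices to compare the factors in one update. For label 0, both sides get the factor 0 if $U$ is on. If $U$ is off, they get equal factors by (3).

Suppose the label is 1 and $U$ is off. Put $r=(1-\varepsilon)/j\le1$. By concavity,
$$1-qs=\bigl(1-q+q(1-a)\bigr)^r\ge1-q+q(1-a)^r.$$
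Thus $(1-s)^j\ge(1-a)^{1-\varepsilon}$. With (3), this is the required comparison.

Suppose the label is 1 and $U$ is on. We first bound $s$. Since $qa\le1/2$, convexity gives $-\ln(1-qa)\le2qa\ln2$. Using $(1-\varepsilon)a=\varepsilon\le1/2$,
$$js\le-\frac jq\ln(1-qs)=-\frac{1-\varepsilon}q\ln(1-qa)\le2\varepsilon\ln2<1 .$$
Hence $(j-1)/(1-s)\le j$, and
$$(j-1)\ln\frac{1-qs}{1-s}\le\frac{(j-1)(1-q)s}{1-s}\le2\varepsilon(1-q)\ln2\le\varepsilon\ln\frac1q .$$
The last step holds because $\ln(1/q)/(1-q)$ is decreasing and $q\le1/2$. At least one member of $U$ is on, so the product of the attribute factors is at least
$$\frac1q\Bigl(\frac{1-s}{1-qs}\Bigr)^{j-1}\ge\Bigl(\frac1q\Bigr)^{1-\varepsilon}.\qquad ■$$

PROOF OF THEOREM 1: After $t\le\lfloor M\rfloor+1$ mistakes, Lemmas 3 and 4 give $\binom kje^{tC}\le(j+2)n^j/j!$, that is, $t\le M$. So mistake number $\lfloor M\rfloor+1$ never occurs. The stated estimate of $M$ follows from Lemma 2 and
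$$-\sum_{i=0}^{j-1}\ln\Bigl(1-\frac ik\Bigr)\le-k\int_0^a\ln(1-v)\,dv=k\sum_{r\ge2}\frac{a^r}{r(r-1)}\le\frac{j^2}k .$$

It remains to estimate $\Psi_y$. The part coming from the attribute weights is computed directly. For the other part, let $W_U^y$ be the weight of $U$ after an update with label $y$. Draw $j$ attributes independently, with probabilities proportional to the current $w_i$. If they form a set $U$ of size $j$, put
$$Y=\frac{\bar w^{\,j}\,W^y_U}{\prod_{i\in U}w_i},$$
and otherwise put $Y=0$. By Lemma 5, sets that cannot be drawn have weight 0. Therefore $\mathbf EY=(j!/n^j)\sum_UW_U^y$, which is the number we want.

No factor in Table 1 exceeds $e$, so $W_U^y\le eW_U$ and $\mathbf EY\le e(j+2)$. Lemma 3 gives $\bar w^{\,j}\le(1+2/j)^j\le e^2$ and $W_U\le(j+2)n^j/j!$. By Lemma 5,
$$0\le Y\le e^3W_U^{\varepsilon}\le e^3\bigl((j+2)n^j/j!\bigr)^{\varepsilon}.$$
The variance of $Y$ is thus $O(j^2(n^j/j!)^\varepsilon)$. An average of $O(M^2j^2(n^j/j!)^\varepsilon)$ samples has the required accuracy with probability $3/4$. A median of such averages reaches the failure probability set in Section 2. Since $M$ is polynomial in $n$, each sample takes polynomial time and polynomially many digits of precision. ■

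## 5. The algorithm for linearly-separable functions

We turn to $F_K(X,\delta)$. Add an attribute that is always 0, and let $\Delta$ be the probability simplex on the resulting $N=n+1$ attributes. Divide the target weights by $K$ and give the unused weight to the new attribute. This produces $p^*\in\Delta$ with $p^*\cdot x\ge a$ on positive instances and $p^*\cdot x\le b$ on negative ones, where $a=1/K$ and $b=(1-\delta)/K$. Put $m=1/C(a,b)$. By Lemma 1,
$$\frac{K-1+\delta}{\delta^2}\le m\le8\,\frac{K-1+\delta}{\delta^2}. \tag{4}$$
Our bounds use the function
$$H(x,y)=x\ln(1+y/x)+y\ln(1+x/y).$$
It is symmetric, increasing, and homogeneous of degree one. It satisfies $H(x,y)\le x+x\ln(1+y/x)$, and it is of order $\ln\binom{x+y}x$ for $x,y\ge1$.

**Algorithm 2 (mixture of projections)**

The parameters are $\lambda>0$, a tolerance $\sigma>0$, and $\alpha\in\{\frac12,1\}$. Put $\eta=\lambda m$. Let $\nu$ be the distribution on $\Delta$ with density proportional to $\prod_iu_i^{\alpha-1}$, and let $D(p\|u)=\sum_ip_i\ln(p_i/u_i)$. For a polytope $P\subseteq\Delta$ define
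$$E_P(u)=\min_{p\in P}D(p\|u),\qquad \Phi(P)=\int e^{-\eta E_P(u)}\,d\nu(u),$$
with $\Phi(\emptyset)=0$. The algorithm keeps a polytope $P$, initially $\Delta$. Given $x$, it forms
$$P_1=\{p\in P:p\cdot x\ge a\},\qquad P_0=\{p\in P:p\cdot x\le b\}.$$
It predicts any $y$ with $\Phi(P_y)\ge e^{-\sigma}\Phi(P_{1-y})$. After a mistake it replaces $P$ by $P_{1-y}$.

**Theorem 2** *Let $G(\lambda)=\max\{\lambda-2\lambda^2,\ \ln2-e^{-\lambda}\}$ and suppose $\sigma<G(\lambda)$. On any target in $F_K(X,\delta)$, Algorithm 2 makes at most*
$$\frac{H(\alpha N,\lambda m)}{G(\lambda)-\sigma}$$
*mistakes. For $\alpha=1$ it can be run in time polynomial in $n$, $1/\sigma$, and the bit lengths of $K$, $\delta$ and $\lambda$.*

Three settings will be used.

- With $\alpha=1$, $\lambda=2$ and $\sigma=1/20$, the bound is at most $4H(n,m)$.
- If $L=\ln(n/m)$ is large, take $\alpha=1$, $\lambda=1/L$ and $\sigma=1/L^2$. The bound is $m(L+\ln L+O(1))$.
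- If $n$ and $L'=\ln(m/n)$ are large, take $\lambda=\ln L'$ and $\sigma=1/L'$. The bound is $(\alpha+o(1))\,n\log_2(m/n)$.

Again we need three lemmas.

**Lemma 6** $\min\{\Phi(P_0),\Phi(P_1)\}\le e^{-G(\lambda)}\Phi(P)$.

PROOF: We may assume that $P_0$ and $P_1$ are non-empty. Fix $u$ in the interior of $\Delta$. Let $p_y$ attain $E_{P_y}(u)$, and put $\bar p=qp_1+(1-q)p_0\in P$. Then
$$qD(p_1\|u)+(1-q)D(p_0\|u)=D(\bar p\|u)+qD(p_1\|\bar p)+(1-q)D(p_0\|\bar p).$$
Let $a'=p_1\cdot x\ge a$ and $b'=p_0\cdot x\le b$. By the log-sum inequality, the last two terms total at least
$$q\phi(a')+(1-q)\phi(b')-\phi(qa'+(1-q)b').$$
This increases with $a'$ and decreases with $b'$, so it is at least $C(a,b)$. Thus the non-negative numbers $z_y=\eta(E_{P_y}(u)-E_P(u))$ satisfy $qz_1+(1-q)z_0\ge\lambda$.

One of them is at least $\lambda$, so
$$\tfrac12(e^{-z_0}+e^{-z_1})\le\tfrac12(1+e^{-\lambda}).$$
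Next, $q(1-e^{-z_1})+(1-q)(1-e^{-z_0})$ is increasing and concave. Its minimum under our constraints is therefore $v(1-e^{-\lambda/v})$ with $v=q$ or $v=1-q$. Since $v\ge1/e$, this is at least $\lambda-2\lambda^2$. Hence
$$qe^{-z_1}+(1-q)e^{-z_0}\le1-(\lambda-2\lambda^2).$$
Multiply each of the last two displays by $e^{-\eta E_P(u)}$ and integrate. Each then bounds an average of $\Phi(P_0)$ and $\Phi(P_1)$, and the lemma follows. ■

**Lemma 7** *If $P$ is non-empty, then $\Phi(P)\ge e^{-H(\alpha N,\eta)}$.*

PROOF: Take $p\in P$, and put $z_i=\eta p_i$ and $A=\alpha N$. Dirichlet's integral gives
$$\Phi(P)\ge\int\prod_i\Bigl(\frac{u_i}{p_i}\Bigr)^{z_i}d\nu=\frac{\Gamma(A)}{\Gamma(A+\eta)}\prod_i\frac{\Gamma(\alpha+z_i)}{\Gamma(\alpha)\,p_i^{z_i}} .$$
We integrate the standard bounds $\ln(t-\frac12)<(\ln\Gamma)'(t)<\ln t$. The first gives $\Gamma(\alpha+z)/\Gamma(\alpha)\ge(z/e)^z$, so the last product is at least $(\eta/e)^\eta$. The second gives
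$$\ln\frac{\Gamma(A+\eta)}{\Gamma(A)}\le(A+\eta)\ln(A+\eta)-A\ln A-\eta.$$
Together they yield $-\ln\Phi(P)\le H(A,\eta)$. ■

**Lemma 8** *For $\alpha=1$, one can estimate $\Phi(P)$ within a factor $e^{\pm\sigma/2}$ in randomized time polynomial in $1/\sigma$ and the descriptions of $P$ and $\eta$.*

PROOF: We use the theorem of Dyer, Frieze, and Kannan (1991). It estimates the volume of a convex body within a factor $1\pm\tau$ in randomized time polynomial in $1/\tau$ and the input size, given a weak membership test and inner and outer balls.

Linear programming either shows that $P$ is empty or finds a point $p\in P$. Since $D$ is jointly convex, $E_P$ is convex. So are the sets $B_h=\{u\in\Delta:\eta E_P(u)\le h\}$, and $\Phi(P)=\int_0^\infty e^{-h}\nu(B_h)\,dh$. By monotonicity, the sum
$$\sum_{i\ge1}\bigl(e^{-i\tau}-e^{-(i+1)\tau}\bigr)\nu(B_{i\tau})$$
lies between $e^{-\tau}\Phi(P)$ and $\Phi(P)$. By Lemma 7, the terms with $i\tau>H(N,\eta)+\ln(1/\tau)$ total at most $\tau\Phi(P)$. Polynomially many terms remain.

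On $(1-t)p+t\Delta$ we have $E_P\le-\ln(1-t)$. Taking $t=1-e^{-\tau/(2\eta)}$ gives a known ball inside every $B_{i\tau}$, on which $\eta E_P\le\tau/2$. The ellipsoid method evaluates $E_P$ to any polynomial number of digits (Grötschel, Lovász, & Schrijver, 1988). By convexity and the slack on that ball, this provides a weak membership test. Now estimate each volume, with $\tau$ a small constant multiple of $\sigma$. ■

PROOF OF THEOREM 2: Initially $\Phi(P)=1$. After a mistake the new value is at most $e^\sigma\min\{\Phi(P_0),\Phi(P_1)\}$. By Lemma 6, $\ln\Phi(P)$ falls by at least $G(\lambda)-\sigma$. The point $p^*$ always stays in $P$, so Lemma 7 gives the bound. The polytope gains one constraint per mistake, and Lemma 8 gives the running time. ■

## 6. Lower bounds

**Theorem 3 (lower bound)** *(a) If $L=\ln(n/m)$ exceeds an absolute constant, then*
$$opt(n,K,\delta)\ge m(L-11L^{2/3}).$$
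*(b) For each $0<\epsilon\le1/10$ there is a constant $c_\epsilon$ such that, for $n\ge1/\epsilon$ and $2\le K\le n$,*
$$opt(n,K,\delta)\ge(1-5\epsilon)\,n\Bigl(\min\Bigl\{\tfrac12\log_2\frac mn,\ \epsilon n-\tfrac12\log_2n\Bigr\}-c_\epsilon\Bigr).$$

Call a Boolean matrix *$(a,b)$-shattered* if, for every labeling of its rows, some probability vector $p$ has $p\cdot x\ge a$ on the rows labeled 1 and $p\cdot x\le b$ on the others. The rows of such a matrix force one mistake each. We build one with the help of two lemmas.

**Lemma 9** *Let $\xi_t$ be independent bits with means $s_t\ge\rho>0$, and let $v_t\ge0$. Then $S=\sum_tv_t(\xi_t-s_t)$ satisfies $\Pr(S\ge0)\ge\rho/6$.*

PROOF: Let $\kappa=\mathbf ES_+$. If $\kappa=0$ then $S=0$, so assume $\kappa>0$. By Jensen's inequality, the positive part of any subsum has mean at most $\kappa$. Applied to a single term, this shows that no term exceeds $\kappa/\rho$.

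By Doob's inequality, some partial sum exceeds $2\kappa$ with probability at most $1/2$. The first one to do so is at most $h=2\kappa+\kappa/\rho$, and the later terms are independent of the earlier ones. Hence $\mathbf E(S-h)_+\le\kappa/2$. It follows that $\kappa\le h\Pr(S>0)+\kappa/2$, which gives the claim. ■

**Lemma 10** *Suppose $a\ge\rho$ and $1-b\ge\rho$. Let $C=C(a,b)$, $T\ge1$, and*
$$\omega=\frac\rho{12}\exp\bigl(-TC-6\sqrt{TC/\rho}\,\bigr).$$
*There is an $(a,b)$-shattered matrix with $T$ rows and $O((T/\omega)\ln(1/\omega))$ columns.*

PROOF: For $v\in\mathbf R^T$, put $s_t=a$ if $v_t\ge0$ and $s_t=b$ otherwise. Let $Z_v$ be the set of $\xi\in\{0,1\}^T$ with $\sum_tv_t(\xi_t-s_t)\ge0$. Let $Q$ be the product distribution with means $s_t$, and let $R$ be the one with all means $\theta$. Complementing the bits with $v_t<0$ and applying Lemma 9, we get $Q(Z_v)\ge\rho/6$.

Under $Q$, the variable $\ln(Q/R)$ has mean $TC$. By Lemma 1(ii), the likelihood ratio $r$ of each coordinate is at most $e$. On $[0,e]$ we have $r\ln^2r\le3(r\ln r-r+1)$, because the difference vanishes at 1 and has derivative $(1-\ln r)\ln r$. So the variance of $\ln(Q/R)$ is at most $3TC$. By Chebyshev's inequality, it exceeds $TC+6\sqrt{TC/\rho}$ with probability at most $\rho/12$. Therefore $R(Z_v)\ge\omega$.

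The $Z_v$ are halfspaces, so their Vapnik-Chervonenkis dimension is at most $T+1$. By the $\epsilon$-net theorem (Blumer et al., 1989), some $O((T/\omega)\ln(1/\omega))$ points meet every $Z_v$. Use these points as columns.

Suppose a labeling is not realized. Then the convex hull of the columns misses the orthant defined by $\xi_t\ge a$ for rows labeled 1 and $\xi_t\le b$ for the others. Take a vector $v$ whose inner product is strictly larger on the orthant than on the hull. It has $v_t\ge0$ on the first rows and $v_t\le0$ on the others. Thus no column lies in $Z_v$, a contradiction. ■

PROOF OF THEOREM 3: (a) Complementing a matrix exchanges $(a,b)$ with $(1-b,1-a)$, and these pairs have equal capacity. So we may assume $a\le1-b$. Put $\epsilon=L^{-1/3}$, $B=\max\{1,\lfloor\epsilon/a\rfloor\}$ and $C'=C(Ba,Bb)$. Both $Ba$ and $1-Bb$ are at least $\rho=\epsilon/2$. Lemma 1(iv) gives
$$B/m\le C'\le B/((1-\epsilon)m).$$
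Since $C'<1$, we have $\lfloor n/B\rfloor\ge e^L/(2C')$.

Apply Lemma 10 to $(Ba,Bb)$ with $T=\lfloor(L-9L^{2/3})/C'\rfloor$. Then $1/\omega\le24L^{1/3}\exp(L-L^{2/3}/2)$. For large $L$, the matrix therefore has at most $\lfloor n/B\rfloor$ columns. Place $B$ copies along a diagonal and give each copy total weight $1/B$. The result is $(a,b)$-shattered and has $BT\ge m(L-11L^{2/3})$ rows.

(b) We use a theorem of Litvak et al. (2005). For each $\epsilon$ there is $c>0$ such that, whenever $1\le T\le(1-\epsilon)h$, some $T\times h$ matrix $A$ with entries $\pm1$ satisfies $\|A^{\mathsf T}v\|_1\ge ch\|v\|_2$ for all $v$. By duality, $\{A\zeta:\|\zeta\|_\infty\le1\}$ contains the cube $[-c\sqrt h,c\sqrt h]^T$.

Change the signs of columns so that the first row is all ones, and turn each other row $A_t$ into the Boolean vector $x_t=(\mathbf 1+A_t)/2$. Consider weights $\mu=(\mathbf 1+\zeta)/(2h)$ with $\|\zeta\|_\infty\le1$ and $(A\zeta)_1=0$. They are non-negative and total $1/2$. The $T-1$ sums $\mu\cdot x_t$ can be chosen independently, each from an interval of length $c/(2\sqrt h)$.

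Now put
$$l=\lfloor\min\{\log_2(1/\delta),\epsilon n\}\rfloor,\quad B=\lfloor\min\{K,\epsilon n\}\rfloor,\quad h=\Bigl\lfloor\frac{n-l}B\Bigr\rfloor,\quad T=\lfloor(1-\epsilon)h\rfloor.$$
Use $B$ such blocks, together with $l$ auxiliary attributes of weights $2^{-1},\ldots,2^{-l}$. The total weight is at most $1+B/2\le K$. Let $X$ consist of the instances with one row $x_t$ in one block, zeros in the other blocks, and any auxiliary pattern. Restrict every sum $\mu\cdot x_t$ to multiples of $2^{-l}\ge\delta$. The resulting targets all lie in $F_K(X,\delta)$.

The auxiliary attributes let an instance compare a sum with any positive multiple of $2^{-l}$ up to $1/2$. Since $h\le2n/(\epsilon K)$, binary search forces at least $l-\frac12\log_2(n/K)-O_\epsilon(1)$ mistakes per sum. There are $B(T-1)\ge(1-5\epsilon)n$ sums, and (4) finishes the proof. ■

**Theorem 4** *The following hold uniformly in $K$ and $\delta$.*

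*(a) If $n/m\to\infty$, then $opt(n,K,\delta)=(1+o(1))\,m\ln(n/m)$.*

*(b) If $2\le K\le n$, $m/n\to\infty$ and $\ln m=o(n)$, then $opt(n,K,\delta)=(\frac12+o(1))\,n\log_2(m/n)$.*

*(c) For all $2\le K\le n$, $opt(n,K,\delta)=\Theta(\min\{n^2,H(n,m)\})$.*

PROOF: The upper bounds come from the settings listed after Theorem 2, and from halving the at most $2^{n^2}$ threshold functions (Littlestone, 1988, Section 7). Theorem 3 gives the lower bounds in (a) and (b).

For (c) we may assume that $n$ is large, since $opt\ge1$. Theorem 3 covers the cases $n/m\ge R$ and $m/n\ge R$, for a large constant $R$. In the remaining case, move $(K,\delta)$ continuously toward $(1,1)$ until $n/m=R$. This only shrinks the class, and Theorem 3(a) then gives $\Omega(n)$. ■

Disjunctions of $k$ literals lie in $F_k(X,1)$. For that class, Lemma 2 gives $m\ge e(k-1)$. For fixed $k$ and $n\to\infty$, any learner that handles all of $F_k(X,1)$, as WINNOW1 does, can therefore be forced to make $(e(k-1)-o(1))\ln n$ mistakes. Theorem 1 goes below this limit for true disjunctions.

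## 7. Other target classes

**Example 1** *Short disjunctions and DNF.* To learn disjunctions of at most $k$ literals, add $k$ attributes that are always 0 and apply Theorem 1. For DNF formulas with $k$ terms of bounded length, use all $n'$ possible terms as attributes, as Littlestone does. For large $k\le\sqrt{n'}$ this gives $(ek-c\sqrt k)\ln(n'/k)$ mistakes in polynomial time.

**Example 2** *The $r$-of-$k$ threshold functions.* Here $K=k/r$ and $\delta=1/r$, so $m\le8r(k-r+1)$. Algorithm 2 makes $O(H(n,r(k-r+1)))$ mistakes. For majorities of $\sqrt n$ attributes this is $O(n)$, while the bounds for WINNOW2 and for cutting planes are both of order $n\ln n$.

## 8. Conclusion

For disjunctions, we have lowered the coefficient $ek$ by any constant multiple of $\sqrt k$ in polynomial time. We have also reached an asymptotically optimal number of mistakes in about the square root of the halving algorithm's time. For linearly-separable functions, the optimal mistake bound is governed by one capacity. When $n/m\to\infty$, a polynomial-time algorithm attains that bound, including its leading constant.

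Three questions remain open. Is a saving of order $\sqrt k\ln n$ the most that polynomial time allows for disjunctions? Can the constant $\frac12$ in Theorem 4(b) be attained efficiently? Our polynomial-time version attains the constant 1 there, and it does not achieve the cap of $n^2$. Finally, can the sampling in either algorithm be replaced by an equally fast deterministic computation?
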